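# Eigengap Collapse in Constrained Density Functional Theory: The Dissociation Limit for Local Functionals and a Planar Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained density functional theory (CDFT) models charge transfer by prescribing an integer number of electrons on a fragment. Its standard solver relies on an eigengap of the effective Hamiltonian. We show that the integer constraint can itself destroy this gap.

We study the continuous problem for neutral or positively charged systems, with a class of local exchange-correlation functionals and a smoothed planar partition of space. First, we prove that minimizers exist and have unique Lagrange multipliers. Next, for two bound and gapped fragments at distance $R$, we prove the $1/R$ law for the constrained energy. Our main result holds under the same hypotheses when the density tails of the fragments reach the plane with different exponential orders, which excludes one relative position of the plane. For every minimizer, the distance between the occupied and virtual spectra is then exponentially small in $R$, and the multiplier converges to an explicit resonance value. The gap can stay open only for targets in an exponentially narrow window that misses the integer. We determine the exponent of this window and show that gapped minimizers exist in it.

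## 1 Introduction

Constrained density functional theory (CDFT) [10, 14] minimizes the Kohn–Sham energy over states with prescribed local charges or magnetic moments. A principal application is charge transfer between distant fragments, where it was found numerically to reproduce the Coulomb $1/R$ dependence of the energy [24].

This paper concerns the continuous CDFT problem in that regime. For a finite tuple $\Phi=(\varphi_i)$ of real spinors in $H^1(\mathbb R^3;\mathbb R^2)$, let $\boldsymbol\rho_\Phi=\sum_i\varphi_i\varphi_i^\top$ and $\rho_\Phi=|\Phi|^2$, and let $G(\Phi)$ be the Gram matrix. Let $\nu$ be a finite sum of positive point charges, with total charge $Z$ and mutual repulsion $E_{\rm nn}(\nu)$. With $D$ the Coulomb bilinear form, the energy is
$$
E_\nu(\Phi)=E_{\rm loc}(\Phi)+\tfrac12D(\rho_\Phi,\rho_\Phi)-D(\nu,\rho_\Phi)+E_{\rm nn}(\nu),\qquad
E_{\rm loc}(\Phi)=\tfrac12\int|\nabla\Phi|^2+\int g(\boldsymbol\rho_\Phi).
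$$
For $N$ electrons and a target $b\in(0,N)$, the problem reads
$$
\mathcal E(b)=\inf\Big\{E_\nu(\Psi):\ G(\Psi)=I_N,\ \int w\rho_\Psi=b\Big\}.\tag{1.1}
$$

**Assumption 1.1 (Blanket assumption).**

- **(A1)** $N\le Z$.
- **(A2)** $w(x)=\omega(x_1)$, where $\omega\in C^1(\mathbb R)$ is nonincreasing, equals $1$ on $(-\infty,-1]$, and vanishes on $[1,\infty)$.
- **(A3)** $g$ is $C^1$ on the positive semidefinite $2\times2$ matrices, $g\le0=g(0)$, and for all $r,\,r+s\succeq0$,
$$
|\nabla g(r)|\le C|r|^{1/3},\qquad g(r+s)-g(r)-\nabla g(r):s\le C|s|^2(|r|+|s|)^{-2/3}.
$$

**Remark 1.1.** The last inequality is automatic for concave $g$. Thus (A3) covers the Dirac and X$\alpha$ functionals $g(r)=-c\operatorname{Tr}r^{4/3}$, and the reduced Hartree–Fock model $g=0$.

Let $H_\Phi=-\frac12\Delta+V_\Phi$, where $V_\Phi=(\rho_\Phi-\nu)*|x|^{-1}+\nabla g(\boldsymbol\rho_\Phi)$. For a feasible $\Psi$, let $P$ be the orthogonal projector onto its span. We call $\Psi$ a *KKT point* with multiplier $\mu$ if the effective Hamiltonian $H=H_\Psi+\mu w$ leaves $\operatorname{ran}P$ invariant. Writing $\sigma_{\rm occ}$ and $\sigma_{\rm vir}$ for the spectra of $H$ on $\operatorname{ran}P$ and $\ker P$, we define the *eigengap*
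$$
\gamma=\operatorname{dist}(\sigma_{\rm occ},\sigma_{\rm vir}).
$$
The point satisfies the *Aufbau principle* if $\max\sigma_{\rm occ}\le\min\sigma_{\rm vir}$. In that case $\gamma=\lambda_{N+1}(H)-\lambda_N(H)$.

The double-loop method of Wu and Van Voorhis [24] uses this gap twice. It selects the lowest $N$ eigenvectors of $H$, and its Newton step for $\mu$ divides by differences of occupied and virtual eigenvalues. Convergence analyses of self-consistent field iterations also assume a gap [5, 8].

Su, Hu, Liu and Hu [22] recently proposed a splitting algorithm for discretized CDFT. In their test on the water dimer cation at 10 Å, the plain double-loop method failed in every run, and they measured an eigengap of about $10^{-12}$ at the reference solution. This is unexpected. The multiplier shifts the spectrum of one fragment relative to the other, so for gapped fragments there is a whole interval of shifts that leave the gap open. We ask whether the constraint forces the multiplier to the edge of that interval.

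**Contributions.** Under Assumption 1.1, we prove three results.

- Problem (1.1) has a minimizer, and the linear independence constraint qualification (LICQ) holds at every minimizer. Existence also holds with compactly supported charge or magnetic constraints, whenever these are feasible (Theorem 2.1).

- Consider fragments $A$ and $B$ at distances $\theta R$ and $(1-\theta)R$ from the plane, each bound and gapped in the sense of Assumption 3.1. The constrained energy is the sum of the fragment energies plus $q_Aq_B/R+o(1/R)$, where $q_A,q_B$ are the net charges (Theorem 3.1).

- Let $h_X<l_X$ be the highest occupied and lowest virtual levels of fragment $X$, and put $\kappa_X=\sqrt{-2h_X}$. Suppose in addition that $\theta\kappa_A>(1-\theta)\kappa_B$; the reverse inequality is symmetric. At the integer target $b=N_A$, all minimizers satisfy
$$
\mu_R\to l_B-h_A,\qquad \gamma_R\le e^{-\alpha R+o(R)},
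$$
with an explicit $\alpha>0$. Along targets tending to $N_A$, the gap can stay open only if
$$
b=N_A+e^{-2\kappa_B(1-\theta)R+o(R)},
$$
and it does stay open for suitable targets of this form (Theorem 4.1).

To our knowledge, these are the first existence and dissociation theorems for Kohn–Sham CDFT in the continuum.

The mechanism behind the collapse is simple. The more diffuse fragment $B$ leaks an exponentially small charge across the plane. The constraint forces $A$ to send the same charge back. The tail of $A$ is too small to do so unless one of its occupied levels is in resonance with the virtual spectrum. The main analytic difficulty is a lower bound for the leak that has the correct exponent and is uniform in $R$.

**Literature review related to existence and dissociation.** For unconstrained local Kohn–Sham models, existence results are due to Le Bris [15], Anantharaman and Cancès [4], and Gontier [11]; see also [25]. Behr and Graswald [7] identified the limit of the unconstrained ensemble energy of a homonuclear diatomic molecule. The preprint [9] studies the Kohn–Sham gap in a stretched two-electron bond. In our setting both fragments are gapped, and the constraint causes the collapse.

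In the physics literature, the plateau of the charge as a function of the chemical potential goes back to Perdew, Parr, Levy and Balduz [21]. O'Regan and Teobaldi [20] analyzed the optimization of CDFT multipliers by response theory. Unintended fractional charge transfer has been observed numerically [3, 18], and noninteger targets have been used to account for overlapping fragment densities [23]. We are not aware of an earlier proof that the plateau misses the integer.

Our proofs use one-well quasimodes as in Helffer and Sjöstrand [12], Agmon estimates [1], and logarithmic convexity in the spirit of Agmon and Nirenberg [2]. They also use the isotropy of eigenfunction decay found by Herbst and Skibsted [13].

**Organization.** Sections 2, 3 and 4 treat existence, dissociation and the eigengap, and Section 5 concludes. The appendices contain a decay lemma and examples satisfying our assumptions.

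**Notation.** The norm $\|\cdot\|$ is that of $L^2$, and the *mass* of $\Phi$ is $\|\Phi\|^2$. The min-max values of an operator are $\lambda_1\le\lambda_2\le\cdots$. Balls are denoted by $\mathbb B(x,r)$, and $E_0$ is the energy without nuclei.

We use the following standard consequences of the Hardy and Sobolev inequalities. The energy is $C^1$ on $H^1$. Tuples of bounded mass and energy are bounded in $H^1$, and for them $\|V_\Phi f\|\le C\|f\|_{H^1}$. These bounds are uniform in the nuclear positions.

## 2 Existence analysis

In this section, we show that charge escaping to infinity can be brought back at a gain in energy, while orthonormality and all constraints are preserved exactly. The gain is of order $1/L$ at distance $L$, so we need localizations that cost $o(1/L)$.

**Lemma 2.1.** *Let $\Sigma_r$, $r=L,\dots,2L-1$, be disjoint sets whose union carries mass $m$ of $\Phi$. For each $r$, let $\sum_j\chi_{r,j}^2=1$ be a partition by at most three nonnegative functions, with $|\nabla\chi_{r,j}|\le2$ and with values in $\{0,1\}$ outside $\Sigma_r$. Then, for some $r$,*
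$$
\sum_jE_{\rm loc}(\chi_{r,j}\Phi)\le E_{\rm loc}(\Phi)+Cm^{5/6}/L,
$$
*where $C$ depends only on $g$ and a bound for $\|\Phi\|_{H^1}$.*

*Proof.* By the IMS localization formula and $|g(r)|\le C|r|^{4/3}$, the error is at most $C\int_{\Sigma_r}(\rho_\Phi+\rho_\Phi^{4/3})$. By Hölder's inequality, these $L$ errors sum to at most $C(m+m^{5/6}\|\Phi\|_{L^6})$. ∎

We call such a partition a *cheap cut*. The sets $\Sigma_r$ will be shells or slabs of unit width.

Fix any finite family of bounded, compactly supported, symmetric-matrix-valued weights $w_j$.

**Lemma 2.2.** *Let $\Psi_n$ be orthonormal $N$-tuples with $\Psi_n\rightharpoonup\Psi$ in $H^1$ and $M:=\|\Psi\|^2<N$. Along a subsequence, there are orthonormal $\Psi_n'$ with the same values of $\int w\rho$ and $\int w_j:\boldsymbol\rho$ as $\Psi_n$, such that $E_\nu(\Psi_n')\le E_\nu(\Psi_n)-c$ for some $c>0$.*

*Proof.* We let $n\to\infty$ first and then let the integer $L\to\infty$. We may assume that $F(L)=\lim_n\int_{x_2<L}\rho_{\Psi_n}$ exists for every $L$. Since $F$ is monotone and bounded, $F(2L)-F(L)\to0$. Put
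$$
Q_L=[-7L,7L]\times[3L,9L]\times[-7L,7L],\qquad c_0=(Z-M)/14>0.
$$

*Step 1: extraction.* We construct tuples $\Phi_n$ and $\Xi_n$ as follows. The tuple $\Phi_n$ is bounded in $H^1$ uniformly in $L$, satisfies $|\Phi_n|\le|\Psi_n|$, and equals $\Psi_n$ on any fixed ball for large $n$. The tuple $\Xi_n$ is supported in $Q_L$, and its mass tends to a number $m>0$ in the iterated limit. Moreover,
$$
G(\Phi_n)+G(\Xi_n)=I_N,\qquad \int w(\rho_{\Phi_n}+\rho_{\Xi_n})=\int w\rho_{\Psi_n},\tag{2.1}
$$
$$
\limsup_n\big[E_\nu(\Phi_n)+E_0(\Xi_n)-E_\nu(\Psi_n)\big]\le\frac{c_0m}{2L}+o(1/L).\tag{2.2}
$$

Suppose first that, along a subsequence, $\Psi_n(\cdot+y_n)\rightharpoonup\Theta\ne0$ with $|y_n|\to\infty$. We may assume that $(y_n)_1\to\pm\infty$ or, after a bounded shift, that $(y_n)_1=0$. Accordingly, set $y=(\pm4L,6L,0)$ or $y=(0,6L,0)$. Then $w(\cdot+y)=w(\cdot+y_n)$ on $\mathbb B(0,2L)$ for large $n$.

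Make a cheap cut along a shell $r<|x-y_n|<r+1$. Let $\Phi_n$ be the outer piece, and let $\Xi_n$ be the inner piece translated by $y-y_n$. The cut costs $o(1/L)$, because $\Theta\in L^2$. The omitted repulsion between the pieces is nonnegative, and the nuclear attraction of the inner piece tends to zero with $n$. This gives (2.1) and (2.2) with $m=\|\Theta\|^2$.

If there is no such $\Theta$, then all translates of $\Psi_n-\Psi$ tend weakly to zero. By Lions' lemma [17, Lemma I.1], an $H^1$-bounded sequence with this property tends to zero in $L^p$ for $2<p<6$.

Choose $r_n\to\infty$ so slowly that the mass of $\Psi_n$ in $\mathbb B(0,2r_n)$ tends to $M$. Let $\zeta_n$ decrease linearly in $|x|$ from $1$ at $r_n$ to $\sqrt{1-\varepsilon}$ at $2r_n$, and be constant elsewhere. Set $\Phi_n=\zeta_n\Psi_n$. Both $\Phi_n$ and $\Psi_n$ converge to $\Psi$ in $L^{8/3}$, so their exchange-correlation energies have the same limit. So do their nuclear attractions. Hence $E_\nu(\Phi_n)\le E_\nu(\Psi_n)+o(1)$.

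The matrix $G_n=I_N-G(\Phi_n)$ is positive semidefinite, and its trace tends to $m=\varepsilon(N-M)$. The lost weighted charge is $a_n\operatorname{Tr}G_n$ for some $a_n\in[0,1]$. Fix smooth orthonormal $N$-tuples supported in $Q_1\cap\{\pm x_1>1\}$, and let $\Xi^\pm$ be their unitary dilations by $L$. Then
$$
\Xi_n=\big(\sqrt{a_n}\,\Xi^-+\sqrt{1-a_n}\,\Xi^+\big)G_n^{1/2}
$$
satisfies (2.1). Since $g\le0$, we have $\limsup_nE_0(\Xi_n)\le C(m/L^2+m^2/L)$. A small $\varepsilon$, independent of $L$, gives (2.2).

*Step 2: insertion.* Make a cheap cut of $\Phi_n$ along a slab $r<x_2<r+1$, with $r$ constant along a subsequence. Translate the upper piece by $(0,10L,0)$, and let $\Phi_n'$ be the sum of the two pieces. Their supports are disjoint, and $w$ does not depend on $x_2$. For large $L$, the Gram matrix and all constraint values are therefore unchanged.

The cut costs $o(1/L)$, because $F(2L)-F(L)\to0$. No distance between a point of one piece and a point of the other decreases, so the repulsion does not increase. In the limit $n\to\infty$, the lost nuclear attraction is at most $(2Z/L)\int_{x_2>L}\rho_\Psi=o(1/L)$.

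The support of $\Phi_n'$ is at distance at least $L$ from $Q_L$. Its weak limit has mass $M$ and equals $\Psi$ on $\mathbb B(0,L)$. On $Q_L$, the Coulomb potential of $\rho_{\Phi_n'}-\nu$ thus converges uniformly to a function of the form
$$
\frac{M-Z}{|x|}+o(1/L)\le-\frac{c_0}L+o(1/L).
$$
By (2.1), $\Psi_n'=\Phi_n'+\Xi_n$ is orthonormal and has the required constraint values. By (2.2),
$$
\limsup_n\big[E_\nu(\Psi_n')-E_\nu(\Psi_n)\big]\le-\frac{c_0m}{2L}+o(1/L).
$$
Fixing a large $L$ completes the proof. ∎

At integer targets there are feasible points at which the LICQ fails. The next lemma shows that they are not minimizers.

**Lemma 2.3.** *Every minimizer of (1.1) satisfies $(1-P)wP\ne0$. Consequently, it is a KKT point with a unique multiplier.*

*Proof.* We use the chart $\Psi(\xi)=(\Psi+\xi)(I_N+G(\xi))^{-1/2}$, with $\xi_i\in H^1\cap\ker P$. The second assertion follows from the first by the Lagrange multiplier theorem.

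Suppose that $(1-P)wP=0$. After a rotation, $w\psi_i=c_i\psi_i$ with $\sum_ic_i=b$, and
$$
\int w\rho_{\Psi(\xi)}=b+\mathfrak q(\xi)+O(\|\xi\|^4),\qquad\mathfrak q(\xi)=\sum_i\langle\xi_i,(w-c_i)\xi_i\rangle.
$$
Some $c_i$ is positive and some $c_j$ is less than one. Test functions supported in the two plateaus of $w$ thus give directions $\xi^\pm$ with $\pm\mathfrak q(\xi^\pm)>0$. We choose their signs so that the derivative $E'$ of the energy is nonpositive on both.

Suppose that $E'(\xi)<0$ for some $\xi$. Put $\xi^s=\xi+K((1-s)\xi^++s\xi^-)$, with $K$ so large that $\mathfrak q(\xi^0)>0>\mathfrak q(\xi^1)$. For small $t>0$, every $\Psi(t\xi^s)$ with $s\in[0,1]$ has lower energy than $\Psi$. One of them is feasible by the intermediate value theorem, which is impossible.

Hence $E'=0$, and $H_\Psi$ leaves $\operatorname{ran}P\subset H^2$ invariant. The functions in $\operatorname{ran}P$ that vanish on $\{x_1>1\}$ form a nonzero subspace, because some $c_i>0$. This subspace is invariant under the local operator $H_\Psi$, so it contains an eigenfunction. Since $V_\Psi$ is locally bounded away from the nuclei, this contradicts unique continuation. ∎

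**Theorem 2.1.** *Under Assumption 1.1, problem (1.1) has a minimizer for every $b\in(0,N)$, and every minimizer has a unique multiplier. A minimizer also exists if finitely many constraints $\int w_j:\boldsymbol\rho_\Psi=b_j$ with bounded, compactly supported weights are added to the planar constraint or replace it, provided that the constraints are feasible.*

*Proof.* Problem (1.1) is feasible, since each orbital can be shared between the two plateaus of $w$. In all cases, a minimizing sequence has a subsequence converging weakly in $H^1$. By Lemma 2.2, its limit has mass $N$. The convergence is therefore strong in $L^p$ for $2\le p<6$. The constraints and the potential terms pass to the limit, and the kinetic energy is lower semicontinuous. Lemma 2.3 gives the multiplier. ∎

## 3 Dissociation analysis

Fix nuclear distributions $\nu_A,\nu_B$ with total charges $Z_A,Z_B$, positive integers $N_A,N_B$ with sum $N$, and $\theta\in(0,1)$. Put
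$$
d_A=\theta R,\quad d_B=(1-\theta)R,\quad a_A=(-d_A,0,0),\quad a_B=(d_B,0,0),\quad q_X=Z_X-N_X.
$$
A superscript $R$ on an object belonging to fragment $X$ denotes its translate by $a_X$. We write $\mathcal E_R(b)$ for (1.1) with $\nu=\nu_A^R+\nu_B^R$.

An *ensemble* is a finite tuple $\Phi$ with $G(\Phi)\preceq I$. Its density operator is $\Gamma_\Phi=\sum_i|\varphi_i\rangle\langle\varphi_i|$. Let $I_X(m)$ be the infimum of $E_{\nu_X}$ over ensembles of mass $m$, and write $I_X=I_X(N_X)$.

Let $\beta_0\ge0$ be the least constant such that $E_0(\Phi)\ge-\beta_0\|\Phi\|^2$ for all ensembles. It is finite by the Lieb–Thirring inequality $\int|\nabla\Phi|^2\ge c\int\rho_\Phi^{5/3}$ [16], and it vanishes if $g=0$.

**Assumption 3.1.** For $X=A,B$:

- **(A1)** There is $\beta>\beta_0$ such that $I_X(m)\ge I_X+\beta(N_X-m)$ for $0\le m\le N_X$.
- **(A2)** The infimum $I_X$ is attained. There are numbers $h_X<l_X$ such that, for every minimizer $\Phi$, we have $\lambda_{N_X}(H_\Phi)=h_X$ and $\lambda_{N_X+1}(H_\Phi)=l_X$, and $\Gamma_\Phi$ is the spectral projector of $H_\Phi$ on $(-\infty,h_X]$.

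**Remark 3.1.** Both conditions concern only the isolated fragments. The first says that each fragment binds its electrons, and the second that it is gapped. We have $h_X<l_X\le0$. The case $l_X=0$, with no bound virtual orbital, is allowed. The occupied orbitals decay exponentially [1], so the fragment potentials are $O(1/|x|)$ at infinity. Examples are given in Appendix B.

**Definition 3.1.** A sequence of orthonormal tuples $\Psi_R$, $R\to\infty$, *dissociates* if there are fragment minimizers with orthonormal occupied eigenfunctions $\varphi_1,\dots,\varphi_{N_A}$ and $\varphi_{N_A+1},\dots,\varphi_N$ such that, after a rotation of the orbitals, $\psi_{R,i}-\varphi_i^R\to0$ in $H^1$. We denote their projectors, densities, potentials and Hamiltonians by $P_X,\rho_X,V_X,H_X$.

**Theorem 3.1.** *Suppose that Assumptions 1.1 and 3.1 hold, and let $\tau_R\to0$. Then*
$$
\mathcal E_R(N_A+\tau_R)=I_A+I_B+\frac{q_Aq_B}R+o(1/R)+O(|\tau_R|).\tag{3.1}
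$$
*Every sequence of corresponding minimizers with $R\to\infty$ has a dissociating subsequence.*

*Proof.* For the upper bound, truncate the orbitals of two fragment minimizers to $\mathbb B(a_X,R^{2/3})$ and orthonormalize them. The error is smaller than any power of $1/R$. The weighted charge is exactly $N_A$, and the interaction between the fragments is $q_Aq_B/R+O(R^{-4/3})$.

If $\tau_R<0$, replace one orbital $\varphi$ of $A$ by $\sqrt{1-|\tau_R|}\,\varphi+\sqrt{|\tau_R|}\,\xi$. Here $\xi$ is a normalized bump of fixed shape in $\{x_1>1\}$, disjoint from the other supports. This costs $O(|\tau_R|)$. The case $\tau_R>0$ is symmetric.

For the lower bound, let $\Psi_R$ be a minimizer, and let $m(L)$ be its mass outside $\mathbb B(a_A,L)\cup\mathbb B(a_B,L)$. For integers $L_0\le L\le R^{2/3}$, with $L_0$ large, make a cheap cut along shells about the two centers. This gives two inner pieces $\Psi^A,\Psi^B$ and an outer piece, with masses $m_A,m_B,m_0$. We have $m(2L)\le m_0\le m(L)$.

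The constraint implies $m_X\le N_X+|\tau_R|$. Using Assumption 3.1 (A1) if $m_X\le N_X$, and multiplying $\Psi^X$ by $\sqrt{N_X/m_X}$ otherwise, we find
$$
E_{\nu_X^R}(\Psi^X)\ge I_X+\beta(N_X-m_X)-C|\tau_R|.
$$
We drop the repulsion between the outer piece and the inner ones and obtain
$$
\mathcal E_R(N_A+\tau_R)\ge I_A+I_B+\Big(\beta-\beta_0-\frac{2Z}L\Big)m_0+D_{AB}-C|\tau_R|-\frac{Cm(L)^{5/6}}L,\tag{3.2}
$$
where
$$
D_{AB}=D(\rho_{\Psi^A}-\nu_A^R,\rho_{\Psi^B}-\nu_B^R)=\frac{(Z_A-m_A)(Z_B-m_B)}R+O(L/R^2).
$$
Comparison with the upper bound gives
$$
m(2L)\le C(1/L+|\tau_R|).\tag{3.3}
$$
Now take $L=\lfloor R^{2/3}\rfloor$. By (3.3), applied at $\lfloor L/2\rfloor$, we have $m_X\to N_X$, and the last term of (3.2) is $O(L^{-11/6}+|\tau_R|)$. This proves (3.1).

Finally, pass to a subsequence with $\Psi_R(\cdot+a_X)\rightharpoonup\Phi_X$ in $H^1$. By (3.3) and the constraint, $\|\Phi_X\|^2=N_X$, and the remainder $U_R=\Psi_R-\Phi_A^R-\Phi_B^R$ tends to zero in $L^2$. Hence $G(\Phi_A)+G(\Phi_B)=I_N$, and
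$$
E_\nu(\Psi_R)=E_{\nu_A}(\Phi_A)+E_{\nu_B}(\Phi_B)+\tfrac12\|\nabla U_R\|^2+o(1).
$$
By (3.1), both $\Phi_X$ are minimizers and $U_R\to0$ in $H^1$. By Assumption 3.1 (A2), their Gram matrices are complementary projections. A fixed rotation gives the form required in Definition 3.1. ∎

## 4 Eigengap analysis

In Lemmas 4.1–4.4, Assumptions 1.1 and 3.1 are in force, and $\Psi_R$ is a dissociating sequence of KKT points. We write $\mu_R,P_R,\rho_R,V_R$ for the associated objects, and $H_R=-\frac12\Delta+V_R+\mu_Rw$.

The map $\Phi\mapsto\nabla g(\boldsymbol\rho_\Phi)$ is continuous from $L^2$ to $L^3$. Applying this on each side of the plane shows that $V_R-V_A^R-V_B^R\to0$ in $L^\infty+L^3$. Thus
$$
\|(V_R-V_A^R-V_B^R)f\|\le o(1)\|f\|_{H^1}.\tag{4.1}
$$
If $\mu_R$ is bounded, then the occupied eigenvalues are bounded, and $\Psi_R$ is bounded in $H^2$.

Put
$$
\mu_-=h_B-l_A,\qquad\mu_+=l_B-h_A,\qquad\kappa_X=\sqrt{-2h_X}.
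$$
The difference $\mu_+-\mu_-$ is the sum of the two fragment gaps. We first locate the spectrum.

**Lemma 4.1.** *If $\mu_R\to\mu\in\mathbb R$, then $\max\sigma_{\rm occ}\to\max\{h_A+\mu,h_B\}$ and $\min\sigma_{\rm vir}\to\min\{l_A+\mu,l_B\}$. In particular,*
$$
\min\sigma_{\rm vir}-\max\sigma_{\rm occ}\to\gamma_\infty(\mu):=\min\{l_A-h_A,\ l_B-h_B,\ \mu-\mu_-,\ \mu_+-\mu\}.\tag{4.2}
$$

*Proof.* The matrix of $H_R$ in the basis $\psi_{R,i}$ converges to a diagonal matrix with entries $\lambda_i(H_A)+\mu$ and $\lambda_j(H_B)$. This gives the first limit. For $f\in H^1\cap\ker P_X$, we have $P_Rf^R\to0$ in $H^1$. The trial functions $(1-P_R)f^R$ give the upper bound for $\min\sigma_{\rm vir}$.

For the lower bound, choose $K$ with $H_X+KP_X\ge l_X$ for both fragments. Take a smooth partition $\chi_A^2+\chi_B^2+\chi_0^2=1$ with gradients $O(R^{-1/2})$, where $\chi_X$ equals one on $\mathbb B(a_X,\sqrt R)$ and is supported in $\mathbb B(a_X,2\sqrt R)$. Then $P_R-\sum_X\chi_XP_X^R\chi_X\to0$ in norm. The IMS formula and (4.1) give
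$$
H_R+KP_R\ge(l_A+\mu)\chi_A^2+l_B\chi_B^2+\min\{0,\mu\}\chi_0^2-o(1)(1-\Delta).
$$
Since $l_X\le0$ and $1-\Delta\le C(H_R+C)$, restriction to $\ker P_R$ completes the proof. ∎

Minimizers of (1.1) are not assumed to satisfy the Aufbau principle. We recover it asymptotically by a small rotation that returns exactly to the constraint. The idea is familiar from quadratic programs with one constraint [19].

**Lemma 4.2.** *If the $\Psi_R$ are minimizers, or satisfy the Aufbau principle, then*
$$
\mu_-\le\liminf\mu_R\le\limsup\mu_R\le\mu_+.
$$

*Proof.* By symmetry, it suffices to prove the upper bound. Fix $\delta>0$ and a unit vector $f\in H^1\cap\ker P_B$ with $\langle f,H_Bf\rangle\le l_B+\delta$. Choose unit vectors $\psi\in\operatorname{ran}P_R$ and $\xi\in\ker P_R$ that are $o(1)$-close in $H^1$ to a translated highest occupied orbital of $A$ and to $f^R$, respectively. Then
$$
p:=\langle\psi,w\xi\rangle\to0,\qquad q:=\langle\psi,w\psi\rangle-\langle\xi,w\xi\rangle\to1,
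$$
$$
\epsilon_R:=\langle\xi,H_R\xi\rangle-\langle\psi,H_R\psi\rangle\le\mu_++\delta-q\mu_R+o(1).
$$
It remains to show that $\epsilon_R\ge-o(1)$. This is immediate under the Aufbau principle.

For minimizers, Lemma 2.3 allows us to perturb $\psi$ and $\xi$ so that $p\ne0$. Complete $\psi$ to an orthonormal basis of $\operatorname{ran}P_R$, and replace it by $\cos t\,\psi+\sin t\,\xi$. The weighted charge changes by $2p\sin t\cos t-q\sin^2t$. This vanishes for $t=\arctan(2p/q)$, which is nonzero and tends to zero.

The change $\boldsymbol s$ of the spin density satisfies
$$
|\boldsymbol s|\le C\big(|t||\psi||\xi|+t^2(|\psi|^2+|\xi|^2)\big).
$$
Minimality, $\langle\psi,H_R\xi\rangle=0$, Assumption 1.1 (A3) and $|\boldsymbol\rho_{\Psi_R}|\ge|\psi|^2$ now give
$$
0\le\epsilon_R\sin^2t+C\|\boldsymbol s\|_{L^{6/5}}^2+Ct^2\int|\psi|^{2/3}|\xi|^2+C|t|^{8/3}.
$$
The last three terms are $o(t^2)$, because $\psi$ and $\xi$ concentrate on different fragments. ∎

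The key estimate is a lower bound for the leak
$$
\Lambda_R=\int_{x_1>-1}w\rho_R.
$$
Orbitals change sign, so we work with the total density on planes. The nonlinearity drops out of the balance law for the momentum flux through these planes.

**Lemma 4.3.** *If $\mu_R$ is bounded, then $\Lambda_R\ge e^{-2\kappa_Bd_B-o(R)}$.*

*Proof.* Fix $\sigma>2\kappa_B$ and $\delta>0$. Let $S$ be a slab $\{s_1\le x_1\le s_2\}$, with $-1<s_1<s_2<1$, on which $0<w\le\delta_1$. The number $\delta_1$ will be small and independent of $R$. It suffices to prove that
$$
m_S:=\int_S\rho_R\ge e^{-(\sigma+4\delta)d_B}\quad\text{for large }R.\tag{4.3}
$$

*Step 1: a differential inequality.* Rotate the orbitals so that $H_R\psi_i=\epsilon_i\psi_i$. Put $t=d_B-x_1$ and $x'=(x_2,x_3)$, and define
$$
u(t)=\Psi_R(d_B-t,\cdot),\qquad n(t)=\|u(t)\|_{L^2(\mathbb R^2)}^2,\qquad U=(\rho_R-\nu)*|x|^{-1}+\mu_Rw.
$$
We work on $t_0\le t\le d_B+1$, with $t_0\ge1$ so large that this region contains no nuclei. With norms and integrals taken over $\mathbb R^2$, let
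$$
J(t)=\|u'\|^2-\|\nabla_{x'}u\|^2-2\sum_i\langle u_i,(U-\epsilon_i)u_i\rangle-2\int g(\boldsymbol\rho).
$$
Since $\Psi_R\in H^2$, the function $J$ is absolutely continuous. The equations $u_i''=-\Delta_{x'}u_i+2(U+\nabla g(\boldsymbol\rho)-\epsilon_i)u_i$ give
$$
J'=-2\int(\partial_tU)\rho_R,\qquad n''=4\|u'\|^2-2J+4\int\big(\nabla g(\boldsymbol\rho):\boldsymbol\rho-g(\boldsymbol\rho)\big).\tag{4.4}
$$
In particular, $n\in C^2$.

The $H^2$ bound gives a uniform $C^{0,1/2}$ bound. If $|\Psi_R|=s$ at a point of a plane, then $|\Psi_R|\ge s/2$ on a disc of radius $cs^2$, so $n\ge cs^6$. Thus $\rho_R\le Cn^{1/3}$ on the plane, and the last integral in (4.4) is $O(n^{10/9})$. Since $(n')^2\le4n\|u'\|^2$, we obtain
$$
(\log n)''\ge-2J/n-C_0n^{1/9}\quad\text{wherever }n>0,\tag{4.5}
$$
with $C_0$ independent of $R$ and $t_0$.

By Caccioppoli's inequality, some plane $t=t_1$ in $S$ satisfies $n(t_1)+\|u'(t_1)\|^2\le Cm_S$. Hence $J(t_1)\le Cm_S$. With $k(t)=2\sup_{x'}|\partial_tU|$, it follows that
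$$
J(t)\le Cm_S+\int_t^{t_1}k(s)n(s)\,ds.\tag{4.6}
$$

*Step 2: choice of parameters.* Hardy's inequality, localized in the first coordinate, gives
$$
k(t)\le C|\omega'(x_1)|+\frac C{t^2}+\frac C{(R-t)^2}+C\int_{\mathbb R^3}\frac{|\Psi_R(y)|^2+|\nabla\Psi_R(y)|^2}{1+|x_1-y_1|^2}\,dy.
$$
By dissociation in $H^1$, we have, as $t_0\to\infty$,
$$
\limsup_R\int_{t_0}^{t_1}k\le C\delta_1+o(1),\qquad\limsup_R\max_{[t_0,t_1]}n=o(1).
$$

Let $n_B(t)=\int\rho_B(-t,x')\,dx'$. There are arbitrarily large $t_0$ with $n_B'(t_0)>-\sigma n_B(t_0)$. Otherwise $n_B(t)\le Ce^{-\sigma t}$, and a highest occupied orbital $\varphi$ of $B$ would satisfy $e^{-\kappa x_1}\varphi\in L^2$ for some $\kappa>\kappa_B$. Lemma A.1 and unique continuation exclude this.

At such a point $n_B(t_0)>0$, since $n_B'$ vanishes at every zero of $n_B$. Moreover, $H^1$ convergence and the $H^2$ bound imply $n(t_0)\to n_B(t_0)$ and $n'(t_0)\to n_B'(t_0)$.

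Put $z=648\,C_0\sigma^{-2}n^{1/9}$. We can now fix $\delta_1$ and then $t_0$ such that, for large $R$,
$$
\int_{t_0}^{t_1}k\le\frac{\sigma\delta}8,\qquad\max_{[t_0,t_1]}z\le\min\{\log2,\delta/\sigma\},\qquad n(t_0)\ge c,\qquad(\log n)'(t_0)>-\sigma.
$$

*Step 3: a maximum principle.* Define $\tilde k(t)=\int_t^{t_1}k(s)e^{-\sigma(s-t)}ds$, and define $F$ by
$$
F(t_0)=0,\qquad F'(t_0)=\sigma+\delta,\qquad F''=8\tilde k+\delta/t_1.
$$
Then $\sigma+\delta\le F'\le\sigma+3\delta$ on $[t_0,t_1]$. The function $Y=\log n+z+F$ satisfies
$$
Y'=(1+z/9)(\log n)'+F',\qquad Y''=(1+z/9)(\log n)''+\frac z{81}\big((\log n)'\big)^2+F''.
$$

Suppose that (4.3) fails along a subsequence. Then $Y(t_1)\to-\infty$, whereas $Y(t_0)$ is bounded below and $Y'(t_0)>0$. So $Y$ attains its maximum at an interior point $t_*$ with $n(t_*)>0$.

The equation $Y'(t_*)=0$ gives $|(\log n)'(t_*)|\ge\sigma/2$. The middle term of $Y''(t_*)$ is therefore at least $2C_0n^{1/9}$. From $Y''(t_*)\le0$ and (4.5), we deduce
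$$
F''(t_*)\le4\max\{J(t_*),0\}/n(t_*).
$$
Maximality also gives
$$
n(t_*)\ge ce^{-(\sigma+3\delta)d_B},\qquad n(s)\le2n(t_*)e^{-\sigma(s-t_*)}\quad(t_*\le s\le t_1).
$$
Inserting these bounds into (4.6) yields
$$
8\tilde k(t_*)+\delta/t_1\le Ce^{-\delta d_B}+8\tilde k(t_*).
$$
This is impossible for large $R$, since $t_1\le d_B+1$. ∎

We next construct accurate quasimodes for the occupied levels of $A$.

**Lemma 4.4.** *Suppose that $\mu_R\to\mu\le\mu_+$, and put $\kappa'=\sqrt{-2(h_A+\mu)}$. For every $\varepsilon>0$ and large $R$, there are orthonormal $f_1,\dots,f_{N_A}\in H^2$ and numbers $\tilde\lambda_i\to\lambda_i(H_A)+\mu$ such that $\|P_Rf_i\|\to1$ and*
$$
\|\mathbf 1_{x_1>-1}f_i\|\le e^{-\kappa_Ad_A+\varepsilon R},\qquad\|(H_R-\tilde\lambda_i)f_i\|\le e^{-\kappa_Ad_A-\kappa'd_B+\varepsilon R}.\tag{4.7}
$$

*Proof.* Fix a small $\delta>0$. Put $s_-=-(1-\delta)d_A$. Put $s_+=(1-\delta)d_B$ if $\kappa'>0$, and $s_+=-1$ if $\kappa'=0$. Consider the one-well operator
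$$
\tilde H_R=-\tfrac12\Delta+W+\mathbf 1_{x_1<s_+}V_R,\qquad W=\mu_R\,\omega(\min\{x_1,s_+\}).
$$
In both cases, $W$ exceeds $h_A+\mu$ by a fixed positive amount for large $R$. The argument of Lemma 4.1 therefore gives $\tilde H_R+KP_A^R\ge h_A+\mu+c$ for some $c>0$. By (4.1), we also have $\|(\tilde H_R-\lambda_i(H_A)-\mu)\varphi_i^R\|\to0$ for $i\le N_A$.

Hence $\tilde H_R$ has exactly $N_A$ eigenvalues $\tilde\lambda_i$ below $h_A+\mu+c$, and they have the stated limits. Their orthonormal eigenfunctions $f_i$ approach $\operatorname{ran}P_A^R$, so $\|P_Rf_i\|\to1$.

Let $F(x_1)$ be continuous and vanish for $x_1\le s_-$. Let its slope be $(1-\delta)\kappa_A$ for $s_-<x_1<-1$, be $(1-\delta)\kappa'$ for $1<x_1<s_+$, and be zero elsewhere. Let $\chi(x_1)$ increase from $0$ to $1$ on $[s_--1,s_-]$, and put $\zeta=\chi e^F$. Agmon's identity reads
$$
\langle\zeta f_i,(\tilde H_R-\tilde\lambda_i-\tfrac12|F'|^2)\zeta f_i\rangle=\tfrac12\|\chi'f_i\|^2.
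$$
On the support of $\chi$, we have $W-\tilde\lambda_i-\frac12|F'|^2\ge c_\delta>0$ for large $R$. By (4.1), the potential $\mathbf 1_{x_1<s_+}V_R$ contributes $o(1)\|\zeta f_i\|_{H^1}^2$. Thus $\|\zeta f_i\|_{H^1}\le C_\delta$.

The potential $H_R-\tilde H_R$ is supported in $\{x_1\ge s_+\}$, where $\zeta=e^{F(s_+)}$, and it is uniformly bounded from $H^1$ to $L^2$. The two norms in (4.7) are therefore $O(e^{-F(-1)})$ and $O(e^{-F(s_+)})$. A sufficiently small $\delta$ gives the result. ∎

We can now state the main result.

**Theorem 4.1.** *Suppose that Assumptions 1.1 and 3.1 hold, and that*
$$
\theta\kappa_A>(1-\theta)\kappa_B.\tag{4.8}
$$
*Let $\Psi_R$ be any minimizers with targets $N_A+\tau_R$, where $\tau_R\to0$. Denote their multipliers by $\mu_R$ and their eigengaps by $\gamma_R$.*

**(a)** *If $\tau_R\le0$, in particular at the integer target, then*
$$
\mu_R\to l_B-h_A,\qquad\gamma_R\le e^{-\alpha R+o(R)},\qquad\alpha:=\theta\kappa_A-(1-\theta)\big(\kappa_B-\sqrt{-2l_B}\big)>0.
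$$

**(b)** *If $\liminf\gamma_R>0$, then $\tau_R>0$ for large $R$, and*
$$
\tau_R=e^{-2\kappa_B(1-\theta)R+o(R)}.\tag{4.9}
$$

**(c)** *For every $\bar\mu\in(\mu_-,\mu_+)$, there are targets satisfying (4.9) and corresponding minimizers which, for large $R$, have multiplier $\bar\mu$ and satisfy the Aufbau principle. Their eigengaps tend to the number $\gamma_\infty(\bar\mu)>0$ defined in (4.2).*

*Proof.* By Theorem 3.1 and Lemma 4.2, every sequence of minimizers has a dissociating subsequence with $\mu_R\to\mu\in[\mu_-,\mu_+]$. It suffices to argue along such subsequences.

Take the quasimodes of Lemma 4.4, let $\chi=\mathbf 1_{x_1\le-1}$, and put
$$
u^2=\sum_i\|(1-\chi)f_i\|^2,\qquad v^2=\sum_i\|(1-P_R)f_i\|^2.
$$
The constraint and the orthonormality of the $f_i$ give
$$
N_A+\tau_R-\Lambda_R=\operatorname{Tr}(\chi P_R\chi)\ge\sum_i\big(\|\chi f_i\|^2-\|(1-P_R)\chi f_i\|^2\big)\ge N_A-u^2-(u+v)^2.\tag{4.10}
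$$
Therefore
$$
\Lambda_R\le\tau_R+3u^2+2v^2.\tag{4.11}
$$
Since $P_R$ commutes with $H_R$, the spectral theorem gives
$$
\operatorname{dist}(\tilde\lambda_i,\sigma_{\rm vir})\,\|(1-P_R)f_i\|\le\|(H_R-\tilde\lambda_i)f_i\|.\tag{4.12}
$$
The same inequality holds with $\sigma_{\rm occ}$ and $P_R$ in place of $\sigma_{\rm vir}$ and $1-P_R$.

Suppose that $\mu<\mu_+$. By Lemma 4.1, the distances in (4.12) are bounded below. By (4.7), both $u$ and $v$ are then $O(e^{-\kappa_Ad_A+\varepsilon R})$. For small $\varepsilon$, Lemma 4.3 and (4.8) show that $u^2+v^2=o(\Lambda_R)$. Thus (4.11) gives
$$
\mu<\mu_+\quad\Longrightarrow\quad\tau_R\ge e^{-2\kappa_Bd_B-o(R)}.\tag{4.13}
$$

Now reflect $x_1$ and exchange the fragments. This replaces $w,\mu,\tau_R,\mu_+$ by $1-w,-\mu,-\tau_R,-\mu_-$. Inequality (4.11) and the bounds on $u$ and $v$ did not use (4.8). Since the reflected leak is nonnegative, they give
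$$
\mu>\mu_-\quad\Longrightarrow\quad\tau_R\le e^{-2\kappa_Bd_B+o(R)}.\tag{4.14}
$$

(a) By (4.13), $\mu=\mu_+$, so $\kappa'=\sqrt{-2l_B}$. We still have $u^2=o(\Lambda_R)$, and (4.11) gives $v^2\ge\Lambda_R/4$. For some $i$, therefore, $\|(1-P_R)f_i\|\ge e^{-\kappa_Bd_B-o(R)}$, while $\|P_Rf_i\|\to1$. By (4.7) and (4.12), the number $\tilde\lambda_i$ lies within
$$
e^{-\kappa_Ad_A-\kappa'd_B+\kappa_Bd_B+\varepsilon R+o(R)}
$$
of both $\sigma_{\rm occ}$ and $\sigma_{\rm vir}$. Since $\varepsilon$ is arbitrary, the bound on $\gamma_R$ follows.

(b) We have $\gamma_R\le|\min\sigma_{\rm vir}-\max\sigma_{\rm occ}|$, so (4.2) forces $\mu_-<\mu<\mu_+$. Now apply (4.13) and (4.14).

(c) Minimize $E_\nu(\Psi)+\bar\mu\int w\rho_\Psi$ over orthonormal tuples with $|\int w\rho_\Psi-N_A|\le1/R$. A minimizer exists by Lemma 2.2, exactly as in Theorem 2.1. It minimizes (1.1) for its own target $N_A+\tau_R$, and it has a unique multiplier $\mu_R$.

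By Lemma 2.3, we can vary the weighted charge at unit rate. The objective then varies at rate $\bar\mu-\mu_R$. If $\tau_R=1/R$ along a subsequence, then $\mu_R\ge\bar\mu>\mu_-$, contradicting (4.14). If $\tau_R=-1/R$ along a subsequence, then $\mu_R\le\bar\mu<\mu_+$, contradicting (4.13).

For large $R$, the inequality constraint is therefore inactive, and $\mu_R=\bar\mu$. Lemma 4.1 and part (b) give the remaining assertions. ∎

**Remark 4.1.** The states in (c) solve the Kohn–Sham equations exactly and violate the integer constraint by an exponentially small amount. By (3.1), their energy agrees with the integer-constrained energy up to $o(1/R)$. Yet their multipliers stay a fixed distance from the exact one. At large $R$, a small KKT residual thus determines neither the multiplier nor the eigengap.

The mechanism is not specific to planar partitions. Consider Becke's two-center weight [6],
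$$
w_R(x)=s\Big(\frac{|x-a_A|-|x-a_B|}R\Big),\qquad s=\tfrac12(1-p\circ p\circ p),\qquad p(t)=\tfrac12(3t-t^3).
$$
Theorem 2.1 does not cover this weight, so the following statement assumes that the solutions exist.

**Proposition 4.1.** *Suppose that Assumptions 1.1 (A3) and 3.1 hold. Let $\Psi_R$ be a dissociating sequence of Aufbau KKT points for the weight $w_R$ and the target $N_A$. If*
$$
M_A:=\int(|y|+y_1)^8\rho_A<M_B:=\int(|y|-y_1)^8\rho_B,
$$
*then $\mu_R\to\mu_+$ and $\gamma_R\le e^{-cR}$ for some $c>0$ and large $R$.*

*Proof.* We have $s(1-z)=1-s(z-1)=c_1z^8(1+O(z))$ with $c_1>0$. Hence
$$
R^8(1-w_R)(a_A+y)\to c_1(|y|+y_1)^8,\qquad R^8w_R(a_B+y)\to c_1(|y|-y_1)^8,
$$
and both left-hand sides are at most $C|y|^8$. The proofs of Lemma 4.1 and of the Aufbau case of Lemma 4.2 apply unchanged. We may thus assume that $\mu_R\to\mu\in[\mu_-,\mu_+]$.

Let $\Omega=\mathbb B(a_A,\delta R)$, with $\delta$ small. Repeat the proof of Lemma 4.4, with a radial Agmon weight, for
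$$
-\tfrac12\Delta+\mu_R+\mathbf 1_\Omega\big(V_R+\mu_R(w_R-1)\big).
$$
The resulting $f_i$ have exponentially small residuals and satisfy $\|e^{c|x-a_A|}f_i\|_{H^1}\le C$. Their translated total density converges to $\rho_A$ in $L^1$.

With $\chi=\mathbf 1_\Omega\sqrt{w_R}$, the first inequality in (4.10) gives
$$
\int_{\Omega^c}w_R\rho_R\le c_1R^{-8}(M_A+o(1))+(v+CR^{-8})^2.
$$
By Fatou's lemma, the left-hand side is at least $c_1R^{-8}(M_B-o(1))$. Hence $v\ge cR^{-4}$. Inequality (4.12) and Lemma 4.1 now give both assertions. ∎

## 5 Conclusions

For the local functionals and planar partitions of Assumption 1.1, we have proved that the continuous CDFT problem has minimizers. For bound and gapped fragments, its energy obeys the $1/R$ law. When the tails of the fragments are unbalanced, however, the integer constraint drives the multiplier to a resonance and closes the eigengap exponentially. A convergence analysis that assumes an $R$-independent gap of the effective Hamiltonian at the solution cannot cover this regime. An exponentially small change of the target restores the gap and preserves the $1/R$ law.

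The experiment in [22] uses a gradient-corrected functional, Hirshfeld weights and a finite basis. Our results suggest a mechanism for its tiny eigengap but do not apply to it literally. They also do not affect the eigengap assumption of the algorithm in [22], which concerns a different matrix. Extensions to that setting remain open, as do a matching lower bound for $\gamma_R$ and the case of an acceptor that does not bind its extra electron.

## Appendix A. Directional decay of eigenfunctions

For bounded scalar potentials, the isotropy of decay rates is due to Herbst and Skibsted [13, Theorem 3.6]. We need a version for systems on an exterior domain. We follow their strategy of enlarging the set of admissible exponential weights.

**Lemma A.1.** *Let $\kappa>0$, and let $\varphi\in H^2(\mathbb R^3;\mathbb R^2)$ satisfy $e^{c|x|}\varphi\in L^2$ for some $c>0$. Suppose that $|(-\Delta+\kappa^2)\varphi|\le C|\varphi|/|x|$ for large $|x|$. If $e^{\eta\cdot x}\varphi\in L^2$ for some $|\eta|>\kappa$, then $\varphi$ has compact support.*

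*Proof.* Let $\mathcal O$ be the interior of the convex set $\{\eta:e^{\eta\cdot x}\varphi\in L^2\}$. It contains the origin. By convexity, it meets $\mathcal A=\{|\eta|\ge\kappa+2\delta\}$ for some $\delta>0$.

For $\eta\in\mathcal A$, $k\ge1$ and $\varepsilon\in(0,1)$, put $r=|x|$ and
$$
F=\eta\cdot x+f(r),\qquad f(0)=0,\qquad f'(r)=\delta(1+r/k)^{-\varepsilon},\qquad a=f'/r.
$$
We claim that, for small $\varepsilon$ and large $r_1$, uniformly in $\eta$ and $k$,
$$
\int ae^{2F}|v|^2\le C\int e^{2F}|(-\Delta+\kappa^2)v|^2,\qquad v\in C_c^\infty(\{r>r_1\}).\tag{A.1}
$$

It suffices to treat scalar $v$. With $u=e^Fv$, we have $e^F(-\Delta+\kappa^2)v=Su+Tu$, where
$$
S=-\Delta-q,\qquad q=|\nabla F|^2-\kappa^2,\qquad T=2\nabla F\cdot\nabla+\Delta F.
$$
Both $q$ and $|\nabla F|^2$ are comparable to $|\eta|^2$. Integration by parts gives
$$
\|Su+Tu\|^2=\mathcal N+4\int F''(\nabla u,\nabla u)+4\int F''(\nabla F,\nabla F)u^2-\int(\Delta^2F)u^2,
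$$
where $\mathcal N=\|Su\|^2+\|Tu\|^2$.

Let $\Pi$ be the projection onto $x^\perp$, put $s=|\Pi\eta|^2/|\eta|^2$, and define
$$
\mathcal X=\int a\big(|\Pi\nabla u|^2+|\eta|^2su^2\big),\qquad\mathcal Y=|\eta|^2\int au^2,\qquad\mathcal Z=\int a|\nabla u|^2.
$$
The constants in the proof of (A.1) depend only on $\kappa$ and $\delta$. Since $F''\succeq a(\Pi-\varepsilon)$ and $|\Delta^2F|\le Ca/r^2$,
$$
\|Su+Tu\|^2\ge\mathcal N+4\mathcal X-C(\varepsilon+r_1^{-2})(\mathcal Y+\mathcal Z).\tag{A.2}
$$

For $b=a$ and $b=as$, we have $b^2+|\Delta b|\le Ca/r$. Testing $Su$ against $bu$ gives
$$
\Big|\int b|\nabla u|^2-\int bqu^2\Big|\le\mathcal N+C\mathcal Y/r_1.
$$
For large $r_1$, this implies
$$
\mathcal Y\le C(\mathcal Z+\mathcal N),\qquad\int as|\nabla u|^2\le C(\mathcal X+\mathcal N+\mathcal Y/r_1).
$$
The identities $|\nabla F|^2=(\partial_rF)^2+|\eta|^2s$ and $2\partial_rF\,\partial_ru=Tu-2\Pi\eta\cdot\nabla u-(\Delta F)u$ show that
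$$
(\partial_ru)^2\le C\big(|Tu|^2+a^2u^2+s|\nabla u|^2\big).
$$
Hence $\mathcal Z\le C(\mathcal X+\mathcal N+\mathcal Y/r_1)$, and so $\mathcal Y+\mathcal Z\le C(\mathcal X+\mathcal N)$ for large $r_1$. Together with (A.2), this proves (A.1).

Now let $\eta\in\mathcal O\cap\mathcal A$. Since $f(r)=o(r)$, we have $e^F\varphi\in L^2$. Local elliptic estimates give the same for the first two derivatives of $\varphi$. By density, (A.1) applies to $v=\chi\varphi$, where $\chi$ is a smooth cutoff that vanishes for $r\le r_2-1$ and equals one for $r\ge r_2$.

We have $r^2a\ge\delta r(1+r)^{-\varepsilon}\to\infty$. For large $r_2$, independent of $\eta$ and $k$, the term $C|v|^2/r^2$ on the right of (A.1) is therefore absorbed. Letting $k\to\infty$ gives
$$
\int_{r>r_2}r^{-1}e^{2\eta\cdot x+2\delta r}|\varphi|^2\le Ce^{2r_2|\eta|}.\tag{A.3}
$$
Thus $\mathcal O$ contains the open ball of radius $\delta$ about each point of $\mathcal O\cap\mathcal A$. Since $\mathcal A$ is connected, $\mathcal A\subset\mathcal O$. Letting $|\eta|\to\infty$ in every direction in (A.3) shows that $\varphi=0$ for $r>r_2$. ∎

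## Appendix B. Examples of admissible fragments

**Reduced Hartree–Fock fragments.** If $g=0$, the energy is convex in $\Gamma_\Phi$ and $\beta_0=0$. Under Assumption 3.1 (A2), every ensemble of mass $m$ satisfies
$$
E_{\nu_X}(\Phi)-I_X\ge\operatorname{Tr}H_X(\Gamma_\Phi-P_X)\ge h_X(m-N_X).
$$
So Assumption 3.1 (A1) follows, with $\beta=-h_X$.

**Helium-like ions.** Let $g(r)=-c\operatorname{Tr}r^{4/3}$ with $c\ge0$, let $N_X=2$, and take one nucleus of large charge $z$. Ensembles of mass at most two and negative energy have kinetic energy $O(z^2)$. After rescaling by $z$, their Hartree and exchange potentials are form perturbations of order $1/z$ of the hydrogen Hamiltonian. Hence
$$
\lambda_1,\lambda_2=-z^2/2+O(z),\qquad\lambda_3=-z^2/8+O(z).
$$

Put $\beta=z^2/4$, which exceeds $\beta_0$ for large $z$. Let $\Gamma_n$ be a minimizing sequence for the energy plus $\beta\operatorname{Tr}\Gamma$, over ensembles of mass at most two. Let $H_n$ be the Hamiltonian of $\Gamma_n$, and let $P_n$ project onto its two lowest eigenfunctions.

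Along the segment from $\Gamma_n$ to $P_n$, the energy exceeds its linearization by at most $C_zt^2$, because $g$ is concave. It follows that $\operatorname{Tr}(H_n+\beta)(\Gamma_n-P_n)\to0$. Since $-\beta$ lies well inside the gap, $\Gamma_n-P_n\to0$ in the energy norm. The $P_n$ are precompact, by uniform exponential decay and $H^2$ bounds.

This proves Assumption 3.1 (A1) and the attainment of $I_X$. Applied to a constant sequence, it shows that every minimizer is the required spectral projector.

Finally, let $P,P'$ be minimizers, with optimally aligned orthonormal bases $\Phi,\Phi'$. Put
$$
d^2=z^2\|\Phi-\Phi'\|^2+\|\nabla(\Phi-\Phi')\|^2.
$$
The gap gives $\operatorname{Tr}H_\Phi(P'-P)\ge c'd^2$, and the Hartree remainder is nonnegative. Pointwise, $\Phi\mapsto g(\boldsymbol\rho_\Phi)$ is $C^2$ with Hessian $O(|\Phi|^{2/3})$. The exchange remainder is therefore at least $-C\|\Phi-\Phi'\|_{L^3}^2\ge-Cd^2/z$. For large $z$ we conclude that $P=P'$, so Assumption 3.1 (A2) holds.

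Since $\kappa_X=z_X+O(1)$, two such ions with $z_A\ge2z_B$, $z_B$ large and $\theta=1/2$ satisfy all the hypotheses of Theorem 4.1.
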